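# Randomised Parallel Enumeration of Simple Cycles with Work Near-Linear in Input and Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Listing the simple cycles of a directed graph is a basic task in network analysis, and its cost makes it a natural candidate for parallel execution. For a graph with $n$ vertices, $e$ edges and $c$ simple cycles, Blanuša, Atasu and Ienne solve it with $O(n+e+ec)$ work and $O(ne)$ depth. Let $N$ be $n+e$ plus the total length of the cycles. We give a Las Vegas algorithm that, up to factors polylogarithmic in $N$, has expected work $N$ and expected depth $n^{1/2+o(1)}$ on every directed graph. A variant has expected depth polylogarithmic in $N$ and, up to such factors, expected work $N+n^{2.38}$. Both bounds come from a reduction of cycle enumeration to polylogarithmically many graph searches. Along the way, we prove that every strongly connected graph has a balanced separator with $O(\log^2 N)$ vertices. The algorithm keeps all cycles in memory, and it brings no gain when $c$ is exponential in the size of the graph.

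## 1 Introduction

Simple cycles describe feedback in biological networks, combinational loops in circuits, and circular transfers of money. A graph can have far more cycles than edges, so an enumeration algorithm should spend little on each cycle and should keep many processors busy. These aims are measured by its *work* and its *depth*.

Let $L$ be the total length of the $c$ simple cycles of a graph with $n$ vertices and $e$ edges. Reading the graph and writing the cycles takes $\Omega(N)$ work, where $N=n+e+L\le n+e+ec$. Throughout, $\tilde O$ hides a factor $\log^{O(1)}N$.

Blanuša, Atasu and Ienne [1, 2] parallelised the algorithms of Johnson [3] and of Read and Tarjan [4]. Their main theoretical result is an algorithm with $O(n+e+ec)$ work and $O(ne)$ depth, which is strongly scalable when $c/n\to\infty$.

**Parallelisation challenges.** Backtracking meets two obstacles. Before it extends a path, it must check that the path can still be closed, and this check may scan the whole graph for the sake of one short cycle. In addition, $n$ such checks may have to run one after another. Parallelising the individual checks removes neither obstacle.

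| Algorithm | Work | Depth |
|---|---|---|
| Coarse-grained algorithms [1] | $O(n+e+ec)$ | $O(ec)$ |
| Fine-grained Johnson [1] | $O(n+e+\min\{pce,se\})$ | $O(e)$ |
| Fine-grained Read-Tarjan [1] | $O(n+e+ec)$ | $O(ne)$ |
| Theorem 4(a), in expectation | $\tilde O(N)$ | $\tilde O(n^{1/2+o(1)})$ |
| Theorem 4(c), in expectation | $\tilde O(N+n^{2.38})$ | $\tilde O(1)$ |

*Table 1. Work and depth. Here $p$ is the number of threads, and $s$ is the number of maximal simple paths, which can be exponentially larger than $c$.*

**Contributions.**

*(i) Near-optimal work at the depth of a graph search.* We reduce cycle enumeration to $\tilde O(1)$ searches in graphs of the size of the input. The rest of the algorithm takes $\tilde O(N)$ work and $\tilde O(1)$ depth. These bounds hold in expectation, and the output is always correct (Theorem 4).

*(ii) Scalability without a lower bound on $c$.* For fixed $\varepsilon>0$ and any $p\le N/n^{1/2+\varepsilon}$, the expected time on $p$ processors is $\tilde O(N/p)$ (Theorem 5).

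*(iii) A separator theorem.* In a strongly connected graph, deleting $O(\log^2 N)$ suitable vertices leaves no strongly connected component with more than half of the vertices (Theorem 1).

The hidden factors depend on the output size. If $N\le 2^{n^{o(1)}}$, they are $n^{o(1)}$, and the depth drops from $O(ne)$ to $n^{1/2+o(1)}$. If $c\ge 2^{(n+e)^{\varepsilon}}$ for a fixed $\varepsilon>0$, the bounds of [1] already have the form $\tilde O(N)$ and $\tilde O(1)$, and we claim no gain. If the average cycle has length $\Theta(e)$, our work bound exceeds that of [1] by the hidden factor.

**Paper structure.** Sections 2 and 3 cover related work and background. Section 4 decomposes the graph along small separators. Section 5 uses the decomposition to test paths without searching the graph. Section 6 presents the enumeration algorithm and proves the main theorem. Section 7 concludes.

## 2 Related work

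**Cycle enumeration.** The classical sequential bound for directed graphs is $O(n+e+ec)$ [3, 4, 5]. Birmelé et al. [6] reach the optimal sequential time for undirected graphs. Bauernöppel and Sack [7] treat length-bounded directed cycles, with a delay bound that is still at least linear in the size of the graph. The best parallel bounds that we know of in the literature are those of [1, 2].

**Parallel graph search.** Fineman [8] obtained reachability with near-linear work and sublinear depth, and Jambulapati, Liu and Sidford [9] lowered the depth to $n^{1/2+o(1)}$. We use the related results [10, 11, 12, 13] as black boxes.

**Directed separators.** Gruber [14] approximates cycle rank by recursing on balanced separators, and Section 4 follows this scheme. The directed grid theorem was recently proved with polynomial bounds [15, 16]. A cylindrical grid has exponentially many cycles in its order, so those results already imply separators of size polylogarithmic in $N$, with an exponent of about $92$. Theorem 1 has a direct proof and exponent $2$.

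**Borrowed techniques.** Growing a path towards the large component is familiar from path and cycle separators [17]. Our separator routine draws on flow-based partitioning [18] and on sampling for balanced cuts [19]. Remembering only a relevant suffix of a string is the idea of Aho and Corasick [20]. We also use substring naming [21], segment trees [22], sampling of vertices to hit long paths [23], and Lawler's partition of solutions by their first deviation [24]. Testing a path before extending it is the principle of [4].

## 3 Background

### 3.1 Preliminaries

The input $G$ is a directed graph, possibly with loops and parallel edges. We assume $N\ge2$, and logarithms are binary. *Paths* and *cycles* are always simple, whereas *walks* may repeat vertices. A *component* is a strongly connected component.

A path *lies on* a cycle if it is a subpath of that cycle. Shortening a walk to a path gives the following fact.

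> **(R)** A path with at least one edge lies on a cycle if some walk leads from its last vertex to its first vertex and avoids its interior.

### 3.2 Work, depth and searches

Our model is a CRCW PRAM with words of $O(\log N)$ bits. Sorting, prefix sums, pointer jumping and preorder numbering of forests take near-linear work and polylogarithmic depth.

**Definition 1** (Search). A *search* receives a directed graph with $O(n)$ vertices and $O(n+e)$ edges, together with a set of roots. It returns a forest of paths from the roots to all vertices that they reach. We write $W_S\ge n+e$ and $D_S\ge1$ for bounds on its expected work and depth.

Reversing the edges gives searches towards a set of targets. Three implementations are available, each producing a shortest-path tree.

- **(S1)** Work $\tilde O(n+e)$ and depth $n^{1/2+o(1)}$, with high probability [10, Theorem 1.1].
- **(S2)** For graphs with $m$ edges and no parallel edges, work $\tilde O(m)$ and depth $(n^{3+o(1)}/m)^{1/4}$, with high probability [11, Theorem 3].
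- **(S3)** Work $O(n^{2.38})$ and depth $O(\log^2 n)$, given the adjacency matrix [12].

Parallel edges can be removed beforehand by sorting. We can check that a returned forest is valid and that no edge leaves it, and repeat the search otherwise. We therefore assume that searches never err. Components can be computed by a Las Vegas algorithm whose cost is dominated by $O(\log^2 n)$ searches [13].

### 3.3 Elimination forests

**Definition 2** (Elimination forest). Consider a rooted forest on the vertices of $G$. Let $X_b$ consist of $b$ and its descendants, and let $A_b$ be the set of proper ancestors of $b$. The forest is an *elimination forest* if $X_b$ is a component of $G-A_b$ for every $b$. The *level* of $b$ is $|A_b|$, and the *height* $h$ is the number of levels.

The definition has the following immediate consequence.

> **(E)** A walk that avoids $A_b$ and has both ends in $X_b$ stays in $X_b$.

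Let $\mathcal C_b$ be the set of cycles in $X_b$ that contain $b$. By (E), each cycle belongs to $\mathcal C_b$ for a vertex $b$ of least level on it. This $b$ is unique, so the sets $\mathcal C_b$ partition the cycles.

## 4 Shallow elimination forests

We first show that small separators exist. We then find approximate separators in parallel and assemble them into an elimination forest.

### 4.1 Separators in graphs with few cycles

**Theorem 1.** *Let $H$ be a strongly connected graph with at least two vertices whose cycles have total length at most $L$, and let $t=\lceil\log L\rceil+1$. There is a set $S$ of at most $4t^2+2t$ vertices such that no component of $H-S$ contains more than half of the vertices of $H$.*

*Proof.* We may discard loops and parallel edges. Call a set *big* if it contains more than half of the vertices. Any two big sets intersect.

*Step 1: a random path.* We grow a path $P=v_1v_2\dots$ from an arbitrary vertex. Let $B_j$ be the big component of $H-\{v_1,\dots,v_j\}$, if there is one. We maintain that $v_j$ reaches $B_{j-1}$ in $H-\{v_1,\dots,v_{j-1}\}$.

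If $B_j$ does not exist, we stop and put $m=j$. Otherwise $B_j\subseteq B_{j-1}$, so some out-neighbour of $v_j$ reaches $B_j$ in $H-\{v_1,\dots,v_j\}$. We choose $v_{j+1}$ uniformly among these out-neighbours, and call $v_j$ a *fork* if there are at least two. At the end, $H-P$ has no big component, and $X=B_{m-1}$ meets $P$ exactly in $v_m$.

The *age* of $v_i$ is the number of forks among $v_i,\dots,v_{m-1}$. The vertices of age $j$ form a subpath $I_j$, called a *segment*. It ends in a fork, or in $v_m$ if $j=0$. A *jump* is a path between two distinct vertices of $P$ with no interior vertex on $P$. We claim that $P$ can be chosen with two properties.

> **(J1)** If $v_i$ is not a fork and $i<m$, the only jump from $v_i$ to a later vertex is the edge $v_iv_{i+1}$.
>
> **(J2)** A jump increases the age by less than $t$.

For (J1), the second vertex of such a jump reaches $v_m\in B_i$ while avoiding $v_1,\dots,v_i$. It was therefore a candidate for $v_{i+1}$.

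For (J2), fix a cycle and a vertex on it. The probability that $P$ visits this vertex and then follows the cycle out of $t$ successive forks is at most $2^{-t}$. There are at most $L<2^t$ such pairs, so we can fix a path $P$ for which this never happens. A backward jump closes a cycle with the part of $P$ that it spans, and (J2) follows.

*Step 2: a separator or many lanes.* Put $k=2t^2$, and call a vertex of $P$ *old* if its age exceeds $k+2t$. Let $S_0$ consist of $v_m$ and the forks that are not old, so $|S_0|\le k+2t+1$. A *lane* is a path in $H-S_0$ that starts in $X$ and whose last vertex is its only old vertex.

Suppose that $S\supseteq S_0$ and that $H-S$ has a big component $B$. Then $B$ meets both $P$ and $X$. Take a shortest path in $B$ from $P$ to $X$, and continue it inside $X$ to $v_m$. The result is a jump with nonempty interior from some $f\in B$ to $v_m$. By (J1), $f$ is a fork, and it is old because $f\notin S_0$. Hence $B$ contains a lane.

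If there are no $k$ disjoint lanes, Menger's theorem gives fewer than $k$ vertices that meet all lanes. Adding them to $S_0$ proves the theorem. If no old vertex has a jump to $v_m$, then $S_0$ alone proves it. So assume that there are $k$ disjoint lanes and a jump from an old vertex $f$ to $v_m$. We derive a contradiction.

*Step 3: routes.* The first vertex of a lane on $P$ can be reached from $v_m$ by a jump, because $X$ is strongly connected. Its age is therefore less than $t$. By (J1) and (J2), the ages along a lane never decrease, and they grow in steps smaller than $t$. Each lane thus meets at least $k/t=2t$ of the segments $I_0,\dots,I_{k-1}$. Let $z(Z)$ be the first vertex of age at least $k$ on lane $Z$.

A *schedule* is a sequence of lanes $Z_{-1},Z_0,\dots,Z_{k-1}$ with the following property. Whenever $Z_j\ne Z_{j-1}$, both lanes meet $I_j$, and the vertex at which $Z_{j-1}$ first visits $I_j$ precedes on $P$ the vertex at which $Z_j$ first does so.

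A schedule defines a walk. It starts at the first vertex of $Z_{-1}$ on $P$ and follows the current lane. If $Z_j\neq Z_{j-1}$, it changes lanes by moving along $I_j$ between the two first visits. It stops at $z(Z_{k-1})$.

The lanes are disjoint and ages are monotone, so a repetition can occur only within the part between the first and last visits to one segment. Shorten each such part to a path with the same ends, and call the resulting path a *route*.

The route determines the schedule. Its first vertex identifies $Z_{-1}$. Its last vertex in $I_j$ identifies $Z_j$, and $Z_j=Z_{j-1}$ if it misses $I_j$.

*Step 4: every route lies on a cycle.* First, every old vertex $v_i$ reaches $v_1$ by a walk whose vertices on $P$ have age greater than $k+t$. Indeed, if $i>1$, strong connectivity gives a jump from some $v_j$ with $j\ge i$ to some $v_{i'}$ with $i'<i$. By (J2), the age of $v_j$ exceeds $k+t$. Follow $P$ to $v_j$, take the jump, and repeat.

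Now return from the end of a route to its start in three stages:

1. Follow $Z_{k-1}$ to its old end.
2. Go to $v_1$ as above, along $P$ to $f$, by the jump to $v_m$, and inside $X$ to the start of $Z_{-1}$.
3. Follow $Z_{-1}$ until it meets $P$.

Stages 1 and 3 avoid the interior of the route, because the lanes are disjoint and ages are monotone.

For stage 2, call a vertex of $P-S_0$ *young* if its age is less than $k$. Each interior vertex of the route is young or is interior to a jump that starts at a young vertex. The walk of stage 2 meets $P$ only in $v_m$ and in vertices of age greater than $k+t$. Each of its other vertices reaches one of these without meeting $P$ earlier.

A common vertex would therefore give a jump with nonempty interior from a young vertex to $v_m$ or to a vertex of age greater than $k+t$. The first case contradicts (J1), and the second contradicts (J2). By (R), the route lies on a cycle.

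*Step 5: counting.* At most $L$ paths lying on cycles end at a given vertex. Hence at most $L\le2^{t-1}$ schedules end with a given lane. Let $x_j(Z)$ count the initial parts $Z_{-1},\dots,Z_j$ of schedules with $Z_j=Z$. Then $x_{-1}(Z)=1$, and $x_j(Z)$ is nondecreasing in $j$ and at most $2^{t-1}$.

Suppose that $d_j$ lanes meet $I_j$, and order them by the positions of their first visits. Passing from $x_{j-1}$ to $x_j$ replaces their values by the prefix sums $\sigma_1,\dots,\sigma_{d_j}$. If $i\ge2$ and the $i$-th value grows by a factor smaller than two, then $\sigma_i>2\sigma_{i-1}$. This happens at most $t-1$ times. Thus $\prod_Z x_j(Z)\ge 2^{d_j-t}\prod_Z x_{j-1}(Z)$.

Since $\sum_{j<k}d_j\ge2tk$, we obtain
$$2^{tk}\le\prod_Z x_{k-1}(Z)\le 2^{(t-1)k},$$
a contradiction. ∎

### 4.2 Construction by sampled flows

Let $\Delta=\lceil\log n\rceil+4$. The construction deletes vertices in phases $q=2,4,8,\dots$ until none remain, so it does not need to know $L$. Phase $q$ consists of $q^2$ rounds. Each round computes the components of the remaining graph and treats all of them simultaneously.

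A component $X$ with $|X|\le q$ is deleted entirely. In a larger component, we draw $q$ *sources* and $q$ *sinks* uniformly and independently. A *cut* is a partition $(U,S,U')$ of $X$ with no edge from $U$ to $U'$. Counting samples with multiplicity, its cost is
$$\#\{\text{sources in }U'\}+\#\{\text{sinks in }U\}+\Delta|S|.$$
We find a cut of least cost and delete its set $S$.

This is the minimum cut problem in which each source supplies one unit, each sink absorbs one unit, and each vertex has capacity $\Delta$. The maximum flow is at most $q$. Hence $|S|\le q$, and $q+1$ searches for augmenting paths suffice for all components together.

Label each deleted vertex by its round and its index in the deleted set, and order the labels lexicographically. A strongly connected set lies within one component in the first round in which it loses a vertex. It therefore has a unique vertex of least label.

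Make these least vertices of the components of $G$ the roots, delete them, and recurse inside each component. This yields an elimination forest after one component computation per level. Labels increase from parent to child, so $h\le2q^3$ if $q$ is the last phase.

### 4.3 Theoretical analysis

**Lemma 1.** *Let $q\ge C\log^6N$ for a sufficiently large constant $C$, and let $|X|>q$. With probability at least $1/4$, every component of $X-S$ has at most $(1-\frac1{4q})|X|$ vertices.*

*Proof.* Theorem 1 gives a separator $S^*$ of $X$ of size $O(\log^2N)$, which is at most $|X|/10$. Collect components of $X-S^*$ in reverse topological order until they contain at least $|X|/5$ vertices. They then contain at most $7|X|/10$. This gives a cut $(U,S^*,U')$ with $|U|,|U'|\ge|X|/5$.

The cost of this cut is $\Delta|S^*|$ plus a sum of $2q$ independent indicators. The sum has mean at most $q$ and variance $\Omega(q)$. By the Berry–Esseen theorem, the cost is below $q$ with probability at least $\frac12-O((\Delta|S^*|+1)/\sqrt q)\ge\frac13$.

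Suppose that the chosen cut $(U,S,U')$ costs less than $q$. Then $S\neq\emptyset$, since otherwise strong connectivity makes one side empty and the cost is $q$. Moreover, more than $\Delta|S|$ sources lie outside $U'$, and more than $\Delta|S|$ sinks lie outside $U$. Each component of $X-S$ lies in $U$ or in $U'$, so it misses more than $\Delta|S|$ samples.

Fix a set of $i\ge1$ vertices whose removal leaves a component larger than the lemma allows. That component misses at least $\Delta i$ samples with probability at most $\binom{2q}{\Delta i}(4q)^{-\Delta i}\le2^{-\Delta i}$. The sum over all such sets is at most $\sum_{i\ge1}n^i2^{-\Delta i}\le\frac1{15}$. Finally, $\frac13-\frac1{15}>\frac14$. ∎

**Theorem 2.** *An elimination forest can be computed with expected work $\tilde O(W_S)$ and expected depth $\tilde O(D_S)$. Its height satisfies $\mathbb E[h^a]=\tilde O(1)$ for every constant $a$.*

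*Proof.* Consider a phase with $q\ge C\log^6N$ and a fixed vertex. In each round, whatever happened before, the component of this vertex is deleted or shrinks as in Lemma 1 with probability at least $1/4$. After $4q\ln n+1$ such successes, the vertex is gone.

By a Chernoff bound and a union bound, some vertex survives the phase with probability $2^{-\Omega(q^2)}$. Thus every fixed moment of the last value of $q$ is $\tilde O(1)$. The height and the expected number of searches are polynomial in that value and in $\log n$. ∎

## 5 Testing paths without searching

We will compute the sets $\mathcal C_r$ from the deepest level upwards. When we reach $r$, all cycles in $X_r-r$ are known. This section uses them to decide quickly whether a path in $X_r-r$ can be continued to $r$. The idea is that a continuation which runs into the path closes a known cycle.

### 5.1 Degree reduction

Subdivide every edge by an auxiliary vertex. Replace the edges leaving each original vertex by a balanced binary out-tree, and the edges entering it by a balanced binary in-tree. The new graph has $n'=O(n+e)$ vertices, in- and out-degrees at most two, and no loops or parallel edges. Its cycles correspond bijectively to those of $G$ and have total length $L'=\tilde O(L)$.

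Attach each auxiliary vertex $x$ to the elimination forest as a leaf. Its parent is the deepest $b$ such that $x$ lies on the replacement of an edge with both ends in $X_b$. If there is no such $b$, then $x$ is a root. This gives an elimination forest of the new graph with at most one more level.

A search towards targets in an induced subgraph of the new graph needs only one search on $O(n)$ vertices. The auxiliary vertices span an acyclic graph with paths of logarithmic length, which can be swept layer by layer:

1. A first sweep assigns a successor to each vertex that reaches a target through auxiliary vertices alone.
2. Search towards the original vertices settled so far, using the original edges whose replacements are present.
3. A second sweep points each remaining vertex towards an original vertex of least depth in that search forest, among those that it reaches through auxiliary vertices.

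From now on, $G$ and $h$ refer to the new graph. We treat paths as strings of vertices, and write each cycle of $\mathcal C_b$ as a string that starts with $b$ and does not repeat it.

### 5.2 Escapes

Let $P$ be a path in $X_b$, and let $a\in A_b$. An *$a$-escape of $(P,b)$* is a string $E$ such that $PE$ is a path that ends at $a$ and has no other vertex in $A_b$.

A *stem* of $b$ is the string $b$ or a nonempty prefix of a cycle in $\mathcal C_b$. An *exit* of $b$ is a path that is not a stem but consists of a stem and one more vertex. An exit $\beta$ is *$a$-good* if it has a *completion*: a possibly empty string $E$ such that $\beta E$ is a path that ends at $a$ and has no other vertex in $A_b$. Out-degrees are at most two, so there are $O(n'+L')$ exits in total.

If $P$ contains $b$, its *head* is the prefix ending at $b$, and its *tail* is the suffix starting at $b$. We call $P$ *anchored* at $b$ if it contains $b$ and its tail is a stem. In particular, a path that ends at $b$ is anchored.

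**Lemma 2.** *Let $P$ be a path in $X_b$ that is not anchored at $b$, and let $a\in A_b$. Let $d$ be the child of $b$ such that $P$ ends in $X_d$, and let $P'$ be the longest suffix of $P$ in $X_d$.*

1. *The $a$-escapes of $(P',d)$ are exactly the $a$-escapes of $(P,b)$ that avoid $b$.*
2. *If $b\notin P$, the $b$-escapes of $(P',d)$ are exactly the strings $E$ such that $PE$ is a path in $X_b$ ending at $b$. This also holds when $A_b$ is empty.*
3. *Let $b\notin P$, let $E$ be any $b$-escape of $(P',d)$, and suppose that $(P',d)$ has no $a$-escape. Then $(P,b)$ has an $a$-escape if and only if $(PE,b)$ has one.*

*Proof.* For parts 1 and 2, the main point is that the escape $E$ of $(P',d)$ avoids all of $P$. Suppose that it first meets $P$ at $x$. In both parts $x\ne b$. The part of $P$ from $x$ onwards and the part of $E$ up to $x$ form a cycle that avoids $A_b$.

If this cycle avoids $b$, then it lies in $X_d$ by (E). Hence $x\in P'$, a contradiction. Otherwise it belongs to $\mathcal C_b$, and the tail of $P$ is one of its prefixes. Then $P$ is anchored, again a contradiction. In part 2, $PE$ stays in $X_b$ by (E). The converse inclusions are immediate.

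For part 3, prefixing $E$ to an escape of $(PE,b)$ gives an escape of $(P,b)$. Conversely, by part 1, an $a$-escape of $(P,b)$ has the form $E_1E_2$, where $E_1$ ends at $b$. Suppose that $E_2$ meets $E$, and let $x$ be its last vertex on $E$. Following $E$ to $x$ and then $E_2$ gives an $a$-escape that avoids $b$, contrary to part 1. Thus $E_2$ is an $a$-escape of $(PE,b)$. ∎

**Lemma 3.** *Let $P$ be a path in $X_b$ that is anchored at $b$, and let $a\in A_b$.*

1. *The pair $(P,b)$ has an $a$-escape if and only if some $a$-good exit $\beta$ begins with the tail of $P$ and shares only $b$ with its head. The rest of $\beta$, followed by any completion, is then an $a$-escape.*
2. *An exit $\beta$ shares a vertex other than $b$ with the head of $P$ if and only if $Cb=\gamma x\alpha$ for some $C\in\mathcal C_b$ and some vertex $x\neq b$, where $\gamma x$ is a prefix of $\beta$ and $x\alpha$ is a suffix of the head.*

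*Proof.* The tail followed by an escape leaves $X_b$, so it is not a stem. Its shortest prefix that is not a stem is the exit required in part 1.

Conversely, let $\beta$ be such an exit. Suppose that a completion meets the head, first at $x$. Follow $\beta$, then the completion up to $x$, and then the head back to $b$. This is a cycle that avoids $A_b$, so it belongs to $\mathcal C_b$. Then $\beta$ is a stem, a contradiction.

In part 2, the condition clearly gives a common vertex. For the converse, let $x$ be the first vertex of $\beta$ after $b$ that lies on the head. Following $\beta$ to $x$ and the head back to $b$ gives the cycle $C$. ∎

### 5.3 Data structures

**Strings.** The *text* consists of all single vertices, the string $CC$ for each known cycle $C$, and strings supplied by the caller. A *piece* is a substring of one of these. A string is *compact* if it is given as a concatenation of $O(1)$ pieces.

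We name all pieces of power-of-two length by repeated sorting [21]. Compact strings can then be compared lexicographically, from either end, in logarithmic time. Binary search among the sorted suffixes of the text decides whether a compact string equals a piece.

Escapes may be too long to write down, so we keep only their traces. The *trace* $\tau(U)$ of a string $U$ is $U$ itself if $U$ equals a piece. Otherwise it is the shortest suffix of $U$ that equals no piece. Traces are compact, and a piece is a suffix of $U$ exactly when it is a suffix of $\tau(U)$. Moreover,
$$\tau(UV)=\tau\bigl(\tau(U)\,\tau(V)\bigr).$$
Indeed, the strings $UV$ and $\tau(U)\tau(V)$ are equal or have a common suffix that equals no piece. The trace of a concatenation can therefore be found in polylogarithmic time, by binary search on its length.

**Outer paths.** Let $u\to w$ be an edge leaving $X_b$, and let $a\in A_b$. An *outer path* for this triple is a path from $w$ to $a$ with no other vertex in $A_b$. By (E), it avoids $X_b$. We find one outer path for each triple that has one, working downwards from the roots.

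Suppose that this is done for $b$, and let $a\in A_b\cup\{b\}$. If $a=b$, mark the vertices of $X_b-b$ that have an edge to $b$. Otherwise, mark those that have an edge leaving $X_b$ with an outer path to $a$. Search in $X_b-b$ towards the marked vertices.

Now let $u\to w$ leave $X_d$ for a child $d$ of $b$.

- If $w\in X_b-b$, an outer path to $a$ exists exactly when the search finds $w$. It consists of the forest path from $w$, followed by $b$ or by the outer path of the marking edge.
- If $w=b$, the only outer path is the single vertex $b$.
- If $w\notin X_b$, the outer paths are those of the same edge for $b$.

Searches with the same levels of $a$ and $b$ run in disjoint subgraphs and can be combined. So $O(h^2)$ searches suffice, and we perform them only once. For any text, the traces of all chosen outer paths are then obtained by pointer jumping in the stored forests.

**Tables.** The table of $(b,a)$ implements Lemma 3. Its rows are the exits of $b$ in lexicographic order, and each $a$-good row stores the trace of a completion. Its columns are the string $b$ and the nonempty suffixes of the strings $Cb$ with $C\in\mathcal C_b$, sorted from the right.

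For each factorisation $Cb=\gamma x\alpha$ with $x\ne b$, cover the cells whose row begins with $\gamma x$ and whose column ends with $x\alpha$. These cells form a rectangle. Also cover each row that is not $a$-good. All tables together have $O(h(n'+L'))$ rectangles, and their boundaries are found by binary search.

Given an anchored path, choose the longest column that is a suffix of its head. Columns are pieces and are closed under taking nonempty suffixes, so binary search finds this column from the trace of the head. The rows that begin with the tail form an interval. By Lemma 3, an $a$-escape exists exactly when this interval has an uncovered cell in the chosen column. Such a cell yields the trace of an escape.

To find such a cell, build a segment tree [22] on the rows, and assign each rectangle to the logarithmically many nodes that partition its row interval. Let $O_\nu$ be the union of the column intervals assigned to node $\nu$. Put $F_\nu=O_\nu$ at a leaf, and $F_\nu=O_\nu\cup(F_{\nu'}\cap F_{\nu''})$ at a node with children $\nu'$ and $\nu''$. Store these sets as sorted lists of intervals. Their endpoints come from intervals assigned in the subtree of $\nu$, so they can be built bottom-up with near-linear work and polylogarithmic depth.

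A column has an uncovered cell below $\nu$ exactly when it lies neither in $F_\nu$ nor in $O_\mu$ for an ancestor $\mu$ of $\nu$. Test the nodes that partition the query interval, and descend from a successful one. This *lookup* takes polylogarithmic time.

**Algorithm 1: Escape$(P,b)$.** The input is a compact path in $X_b$. For each $a\in A_b$, the output is the trace of an $a$-escape, or failure.

1. If $P$ is anchored at $b$, answer each $a$ by a lookup and stop.
2. Otherwise, call Escape$(P',d)$ with $P'$ and $d$ as in Lemma 2, and keep its successful answers for $a\in A_b$.
3. If $b\notin P$ and the call found a $b$-escape $E$, perform a lookup for $PE$ and each remaining $a$. Prefix $E$ to each escape found.
4. Report failure for all other $a$.

### 5.4 Theoretical analysis

**Theorem 3.** *Suppose that the outer paths have been computed and that $\mathcal C_b$ is known for all $b$ of level greater than $j$. Let the caller supply strings of total length $M$, and write $\kappa=(h\log(N+M))^{O(1)}$. After deterministic preprocessing with work $\kappa(N+M)$ and depth $\kappa$, the following read-only query takes time $\kappa$: given $r$ of level $j$ and a compact path $P$ in $X_r-r$, decide whether $P$ is a prefix of a path in $X_r$ that ends at $r$.*

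*Proof.* Lemmas 2 and 3 show by induction that Algorithm 1 is correct once the tables are available. It makes at most one recursive call, so it performs $O(h^2)$ lookups and trace operations in total.

It must also find $P'$ and the position of $b$ in $P$. In a preorder numbering of the forest, $X_d$ and $X_b-b$ are intervals. The longest suffix of $P$ in either set is therefore found by binary search, using range minima and maxima on the text. Whether the tail is a stem is decided by binary search in the sorted list $\mathcal C_b$.

Build the tables from the deepest level up to level $j+1$. For an exit of $b$ that ends outside $X_b$, the outer paths decide goodness and supply a completion. For an exit $\beta$ that ends in $X_b$, call Escape$(\beta,b)$. This path contains $b$ and is not anchored, so the call uses only tables of deeper levels. All exits of one level can thus be handled in parallel, which gives the preprocessing bounds.

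Finally, Lemma 2(2) with $b=r$ answers the query by one call of Escape at a child of $r$. ∎

## 6 Parallel cycle enumeration

It remains to avoid growing cycles one edge at a time. We assemble them from subpaths whose length roughly doubles at each stage. Theorem 3 lets us keep only subpaths that can be charged to the output.

### 6.1 Live paths

Fix a level $j$, and suppose that all deeper levels are finished. For each $r$ of level $j$, take $G[X_r]$ and split $r$ into a source $r^+$ and a sink $r^-$. The cycles of $\mathcal C_r$ become the paths from $r^+$ to $r^-$.

A path with at least one edge is *live* if it is a prefix of a path ending at $r^-$ and a suffix of a path starting at $r^+$. The two continuations may intersect each other.

The first condition is trivial if the path ends at $r^-$. Otherwise Theorem 3 tests it, after we drop $r^+$ if present. The second condition is the same test in the reversed graph, which has the same elimination forest.

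**Lemma 4.** *Every subpath with at least one edge of a live path is live. Every live path represents a cycle of $\mathcal C_r$ or lies on a cycle of $G[X_r]$.*

*Proof.* A subpath can be continued in either direction along the original path and then along its continuation. For the second claim, the two continuations join at $r$ to form the walk required by (R). ∎

The cycle in Lemma 4 need not contain $r$. This does no harm, because it belongs to the output in either case.

### 6.2 Joining links

Let $\ell=\lceil\log n'\rceil$, and let $V_0$ be the set of vertices of level greater than $j$. For $0<i<\ell$, form $V_i$ by keeping each vertex of $V_{i-1}$ independently with probability $1/2$. Put $V_\ell=\emptyset$.

An *$i$-link* is a live path with both ends in $V_i\cup\{r^+,r^-\}$ and no interior vertex in $V_i$. The $0$-links are the live edges, and the $\ell$-links are the cycles of $\mathcal C_r$. We write $P\circ Q$ for the concatenation of two paths that identifies the last vertex of $P$ with the first vertex of $Q$.

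**Algorithm 2: one level.** All $r$ of level $j$ are processed together.

1. Find the $0$-links by testing every edge.
2. For $i=0,\dots,\ell-1$, sort the $i$-links lexicographically, and let $F$ be the set of those that start in $V_{i+1}\cup\{r^+\}$. While $F\ne\emptyset$:
   - Move the paths that end in $V_{i+1}\cup\{r^-\}$ from $F$ to the list of $(i+1)$-links.
   - *Join:* replace $F$ by the set of all live paths $P\circ Q$, where $P\in F$ and $Q$ is an $i$-link.
3. Output the $\ell$-links.

By Lemma 4, each $(i+1)$-link splits uniquely into $i$-links, and all its prefixes with at least one edge are live. The algorithm therefore finds every link, and hence every cycle of $\mathcal C_r$, exactly once.

A join cannot afford to try all pairs, so it is divided into tasks. A *task* is a pair $(P,R)$, where $P\in F$, the string $R$ is a prefix of an $i$-link, and $P\circ R$ is live. It is responsible for the $i$-links that begin with $R$. Initially, $R$ is the last vertex of $P$.

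The task takes the median $Q$ of its links, writes out $P\circ Q$, and reports this string if it is a live path. No $i$-link is a prefix of another. Each other link of the task therefore begins with a unique string $R'w$, where $R'$ is a prefix of $Q$ that begins with $R$, and $w$ differs from the next vertex of $Q$. For each such $R'w$ for which $P\circ R'w$ is a live path, the task creates the child $(P,R'w)$. By Lemma 4, no live path is lost.

Tasks run generation by generation. Each generation supplies its strings $P\circ Q$ to Theorem 3, once in each direction. Out-degrees are at most two, so a task has $O(|Q|)$ candidate strings, all of them compact. Sorting the occurrences of the vertices in $P\circ Q$ shows which candidates are paths. Binary search among the sorted links shows which strings $R'w$ begin a link.

### 6.3 Theoretical analysis

Let $m_i=\sum_C|C\cap V_i|$, where the sum is over all cycles of $G$. Then $\mathbb E[m_i]\le2^{-i}L'$.

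**Lemma 5.** *A join with $i$-links has $O(\log N)$ generations, each with at most $2m_i$ tasks.*

*Proof.* Consider live paths with a common first vertex, none of which is a prefix of another. Lemma 4 assigns distinct cycles to them. In particular, at most $c$ links start at any vertex. The links of a child task form an interval that excludes the median of its parent, so their number halves in each generation.

All paths in $F$ consist of the same number of $i$-links, so none is a prefix of another. The children of one task leave its median at different places. By induction, no path $P\circ R$ of a generation is a prefix of another.

The tasks of a generation therefore correspond to distinct pairs consisting of a cycle $C$ and a first vertex on it. The cycle contains the last vertex of $P$, which lies in $V_i$. The first vertex lies in $V_i$ or is the unique $r$ of level $j$ with $C\subseteq X_r$. So $C$ occurs in at most $2|C\cap V_i|$ pairs. ∎

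**Lemma 6.** *In expectation, Algorithm 2 runs $\tilde O(1)$ generations, and its tasks write strings of total length $\tilde O(N)$.*

*Proof.* Let $\lambda$ be a sufficiently large multiple of $\log N$. Call the sample *regular* if the following holds for every $i<\ell$: each path within $V_0\setminus V_{i+1}$ that lies on a cycle has at most $\lambda$ vertices in $V_i$ and at most $2^{i+1}\lambda$ vertices in all.

For $i<\ell-1$, a fixed path violates each of the two conditions with probability at most $2^{-\lambda}$. At most $L'^2$ paths lie on cycles. For $i=\ell-1$, the second condition follows from $n'\le2^\ell$, and the first follows from a Chernoff bound, since $\mathbb E|V_{\ell-1}|\le2$. The sample is thus regular with probability at least $1-N^{-4}$.

For a regular sample, apply the two conditions to the interiors of live paths. Stage $i$ then has $O(\lambda)$ joins, and each of its strings has length $O(2^i\lambda)$. By Lemma 5, there are $\tilde O(1)$ generations, and the total length is $\tilde O(\sum_i2^im_i)$. The sum has expectation at most $\ell L'$.

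For an arbitrary sample, a stage has $O(n')$ joins, each string has length $O(n')$, and $m_i\le L'$. Both quantities in the lemma are then $\tilde O(N^3)$, so irregular samples contribute $\tilde O(1)$ to the expectations. ∎

We can now prove the main result. In it, $n$, $e$ and $L$ refer to the original input.

**Theorem 4.** *There is a randomised algorithm that always lists every simple cycle of a directed graph exactly once, with expected work $\tilde O(N+W_S)$ and expected depth $\tilde O(D_S)$. Here $N=n+e+L$, and $\tilde O$ hides a factor $\log^{O(1)}N$. In particular, the following expected bounds can be achieved:*

- *(a) work $\tilde O(N)$ and depth $\tilde O(n^{1/2+o(1)})$;*
- *(b) for graphs without parallel edges, work $\tilde O(N)$ and depth $\tilde O\bigl((n^{3+o(1)}/(n+e))^{1/4}\bigr)$;*
- *(c) work $\tilde O(N+n^{2.38})$ and depth $\tilde O(1)$.*

*Proof.* Compute an elimination forest by Theorem 2, and reduce the degrees. Compute the outer paths of the graph and of its reverse with $O(h^2)$ searches. Then run Algorithm 2 for each level, starting with the deepest, and translate the cycles back to the input graph. The sets $\mathcal C_r$ partition the cycles, so the output is correct for all random choices.

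Fix the forest. Step 1 of Algorithm 2 needs one preprocessing in each direction and $O(n')$ queries. By Theorem 3, a generation whose strings have total length $M$ takes work $h^{O(1)}\tilde O(N+M)$ and depth $h^{O(1)}\tilde O(1)$. Every link is an edge or was written by a task, and it is sorted at most $\ell$ times.

By Lemma 6, all levels together take expected work $h^{O(1)}\tilde O(N)$ and expected depth $h^{O(1)}\tilde O(1)$. Averaging over the forest with the moment bound of Theorem 2 proves the general statement.

Parts (a), (b) and (c) follow from (S1), (S2) and (S3). For (b), pad each searched graph with an unreachable part so that it has $\Theta(n+e)$ edges. ∎

**Theorem 5.** *For fixed $\varepsilon>0$ and $1\le p\le N/n^{1/2+\varepsilon}$, the simple cycles can be listed on $p$ processors in expected time $\tilde O(N/p)$. Up to the hidden factor, this is optimal among algorithms that read the graph and write every cycle explicitly.*

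*Proof.* Brent's rule [25] and Theorem 4(a) give expected time $\tilde O(N/p+n^{1/2+o(1)})$. The first term dominates in the stated range. Reading and writing require $\Omega(N/p)$ time. ∎

### 6.4 Summary

Searches are used only to build the elimination forest and the outer paths. Everything else has near-linear expected work and polylogarithmic expected depth, so any better search algorithm improves Theorem 4 directly.

Achieving work $\tilde O(N)$ and depth $\tilde O(1)$ on all graphs would also give such bounds, with bounded error, for reachability in acyclic graphs. To test whether $u$ reaches $v$, add the edge $v\to u$ and run the enumeration within a constant multiple of its budget for $L=0$. Answer no exactly when it finishes with empty output. To our knowledge, no reachability algorithm with these bounds is known.

## 7 Conclusions

We have shown that the simple cycles of a directed graph can be listed with expected work proportional to the input and output, and with the expected depth of one graph search, up to factors polylogarithmic in $N$. Three facts make this possible. Graphs with few cycles have small separators. Cycles found on deeper levels of the decomposition replace the searches of backtracking. Subpaths that can be continued in both directions are few enough to be joined by doubling.

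The result is theoretical. The exponents of the logarithms are large, and the algorithm stores its whole output, which the algorithms of [1] do not. We have not treated the temporal, time-window and hop constraints of [1]. Our analysis charges work to all cycles of the graph, including those that such constraints would exclude.

## References

[1] J. Blanuša, K. Atasu, P. Ienne. Fast parallel algorithms for enumeration of simple, temporal, and hop-constrained cycles. arXiv:2301.01068, 2023.

[2] J. Blanuša, P. Ienne, K. Atasu. Scalable fine-grained parallel cycle enumeration algorithms. SPAA 2022.

[3] D. B. Johnson. Finding all the elementary circuits of a directed graph. SIAM J. Comput. 4, 1975.

[4] R. C. Read, R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. Networks 5, 1975.

[5] J. L. Szwarcfiter, P. E. Lauer. A search strategy for the elementary cycles of a directed graph. BIT 16, 1976.

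[6] E. Birmelé, R. Ferreira, R. Grossi, A. Marino, N. Pisanti, R. Rizzi, G. Sacomoto. Optimal listing of cycles and st-paths in undirected graphs. SODA 2013.

[7] F. Bauernöppel, J.-R. Sack. Enumerating length-bounded simple paths and cycles in directed graphs with $O(k(n+m))$ delay using edge-consistent node barriers. arXiv:2607.14745, 2026.

[8] J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC 2018.

[9] A. Jambulapati, Y. P. Liu, A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS 2019.

[10] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. STOC 2023; arXiv:2210.16351.

[11] V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.

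[12] H. Gazit, G. L. Miller. An improved parallel algorithm that computes the BFS numbering of a directed graph. Inform. Process. Lett. 28, 1988.

[13] W. Schudy. Finding strongly connected components in parallel using $O(\log^2 n)$ reachability queries. SPAA 2008.

[14] H. Gruber. Digraph complexity measures and applications in formal language theory. arXiv:1111.5357, 2011.

[15] V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, I. Sau. Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem. arXiv:2611.34710, 2026.

[16] A fixed point proof of the Directed Grid Theorem. arXiv:2612.30023, 2026.

[17] A. Aggarwal, R. J. Anderson, M.-Y. Kao. Parallel depth-first search in general directed graphs. SIAM J. Comput. 19, 1990.

[18] R. Khandekar, S. Rao, U. Vazirani. Graph partitioning using single commodity flows. J. ACM 56, 2009.

[19] U. Feige, M. Mahdian. Finding small balanced separators. STOC 2006.

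[20] A. V. Aho, M. J. Corasick. Efficient string matching: an aid to bibliographic search. Commun. ACM 18, 1975.

[21] R. M. Karp, R. E. Miller, A. L. Rosenberg. Rapid identification of repeated patterns in strings, trees and arrays. STOC 1972.

[22] J. L. Bentley, D. Wood. An optimal worst case algorithm for reporting intersections of rectangles. IEEE Trans. Comput. C-29, 1980.

[23] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20, 1991.

[24] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 1972.

[25] R. P. Brent. The parallel evaluation of general arithmetic expressions. J. ACM 21, 1974.
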